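# k-Flip Local Search in Time $f(k)\,n^{o(k)}$ for Biclique-Free Formulas and for 2-CNF Formulas of Bounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-flip neighborhood of a truth assignment can be searched by brute force in time $n^{O(k)}$. Szeider showed that finding a better neighbor for MAX SAT is W[1]-hard, even if clauses have two literals or if variables have three occurrences. We ask when the exponent can nevertheless be made sublinear in $k$.

We give deterministic $f(k)\,n^{o(k)}$ algorithms for two kinds of formulas: 2-CNF formulas whose literal graph has bounded VC-dimension, and CNF formulas whose incidence graph excludes a subdivided biclique with variables as branch vertices. Unless CLIQUE has an $f(k)\,n^{o(k)}$ algorithm, these conditions are also necessary for MAX SAT, among hereditary classes of literal graphs and subgraph-closed classes of incidence graphs, respectively.

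Both algorithms follow from a general theorem. The solutions of a binary constraint system with $k$ variables and domain size $n$ can be counted in time $f(k)\,n^{o(k)}$ whenever each constraint has bounded VC-dimension, even if all pairs of variables are constrained. The proof is a reduction to the recent subexponential algorithm for sparse ring-valued constraint systems. Under the same assumption on CLIQUE, the theorem also identifies the hereditary graph classes on which induced $k$-vertex subgraphs can be counted within such a bound.

## 1 Introduction

A local search algorithm for MAX SAT repeatedly replaces its current truth assignment by a nearby one that satisfies more clauses. If up to $k$ variables may be flipped in one step, the algorithm escapes more local optima, but it has about $n^k$ candidates to inspect. Szeider [22] asked whether this inspection can be made significantly faster, and studied the following problems.

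**k-FLIP MAX SAT**

*Instance:* A CNF formula $F$, a truth assignment $\tau$ on its variables, and an integer $k$.

*Question:* Can the number of satisfied clauses be increased by flipping at most $k$ variables?

**k-FLIP SAT**

*Instance:* As above.

*Question:* Can $\tau$ be turned into a satisfying assignment by flipping at most $k$ variables?

He proved that k-FLIP MAX SAT is fixed-parameter tractable if both clause size and variable occurrence are bounded, and W[1]-hard if only one of them is. W[1]-hardness indicates that the exponent of $n$ must grow with $k$. It leaves open whether the exponent must grow *linearly*, as it does for brute force.

We say that a problem has *sublinear exponent* if it can be solved in time $f(k)\,n^{o(k)}$. We determine when k-FLIP MAX SAT has sublinear exponent for two natural ways of restricting the input:

- through the *literal graph* of a 2-CNF formula, whose edges are the binary clauses;
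- through the *incidence graph* of an arbitrary CNF formula, which joins each clause to its variables.

The table shows the outcome, with theorem numbers in parentheses. "CLIQUE-hard" means that sublinear exponent for the entry would imply sublinear exponent for CLIQUE on all graphs. The remaining terms are defined in Section 2.

| restriction | case | k-FLIP MAX SAT |
|---|---|---|
| hereditary class of literal graphs | bounded VC-dimension | $f(k)\,n^{O(k/(\log k)^{1/4})}$ (4) |
| hereditary class of literal graphs | otherwise | CLIQUE-hard (1) |
| monotone class of incidence graphs | no $t$-biclique, for some $t$ | $f(k)\,n^{O(k/(\log k)^{1/20})}$ (5) |
| monotone class of incidence graphs | otherwise | CLIQUE-hard (1) |

Both algorithms compute the best value in the neighborhood, so they solve k-FLIP SAT as well. Both cover W[1]-hard cases.

Our main result is Theorem 3, on which the two algorithms rest. It concerns systems of $k$ variables with large domains and a constraint on every pair of variables. With arbitrary constraints this is CLIQUE. We show that the exponent becomes sublinear once the constraints have bounded VC-dimension, that is, once *any single 0/1 matrix is forbidden as a submatrix*.

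In particular, cliques, independent sets and all other induced $k$-vertex subgraphs can be counted with sublinear exponent on every graph class of bounded VC-dimension (Theorem 6). On every other hereditary class, counting induced subgraphs is CLIQUE-hard (Theorem 2).

The savings appear only for very large $k$. Our aim is the classification, and we make no claim of practical efficiency.

**Related Work** Fellows et al. [8] asked for which problems local search can avoid brute force, and gave fixed-parameter algorithms on sparse graph classes. For k-FLIP MAX SAT such algorithms exist if the incidence graphs have bounded local treewidth [22]. Szeider's reduction for 2-CNF formulas increases the parameter by one, so it already shows that this case is CLIQUE-hard. Garvardt et al. [9] extended the lower bound to more restricted 2-CNF formulas. Marx [15] and Bressan, Lanzinger and Roth [4] proved lower bounds for sparse constraint systems and for counting subgraphs in restricted host classes, assuming the Exponential Time Hypothesis (ETH).

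In October 2026, preprints by OpenAI [17] and Anthropic [2] gave subexponential algorithms for 3-SAT, refuting ETH. Gaspers [10] extended these algorithms to ring-valued constraints. We use his theorem as a black box (Fact 4). It gives sublinear exponent for systems with $O(k)$ constraints of bounded arity, but does not improve on brute force for $\binom k2$ constraints. Kundu et al. [13] derived many $2^{o(k)}n^{O(1)}$ algorithms from the refutation. For dense systems, the algorithms for cliques [16] and hypercliques [1] reduce the exponent but leave it linear in $k$. We are not aware of an earlier algorithm with sublinear exponent for dense systems of bounded VC-dimension.

Several ideas in our proofs are borrowed. The decomposition in Lemma 1 is chaining in the sense of Dudley [6], applied with Haussler's packing bound [11]. Fixing one element in order to shrink the candidate sets of the others is the principle behind the method of Kleitman and Winston [12]. Excluded bicliques were exploited for parameterized domination by Philip, Raman and Sikdar [18]. Our contribution is the signed recursion that uses these ideas to reduce dense systems to sparse ones, together with its applications.

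## 2 Preliminaries

### 2.1 Formulas and Their Graphs

A CNF formula $F$ is a set of clauses, and a clause is a set of literals. In a $q$-CNF formula every clause has at most $q$ literals. We write $\mathrm{sat}(\tau)$ for the number of clauses of $F$ satisfied by $\tau$. For a set $X$ of variables, $\tau_X$ is obtained from $\tau$ by flipping the variables in $X$. In running times for formulas, $n$ is the length of $F$. Logarithms are binary.

The *literal graph* of a 2-CNF formula has a vertex for each of the two literals of each variable. Its edges are the clauses of size two.

The *incidence graph* of a CNF formula is the bipartite graph that joins each clause to the variables occurring in it. We regard the division into variable vertices and clause vertices as part of the graph. A *$t$-biclique* consists of $2t$ distinct variables $a_1,\dots,a_t,b_1,\dots,b_t$ and $t^2$ *distinct* clauses $C_{ij}$ such that $a_i$ and $b_j$ occur in $C_{ij}$. It is thus a copy of the subdivided $K_{t,t}$ in the incidence graph, not necessarily induced.

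A class of graphs is *hereditary* if it is closed under induced subgraphs, and *monotone* if it is closed under all subgraphs.

### 2.2 Parameterized Complexity

The letter $f$ stands for a computable function, which may change between occurrences. Hardness is measured against CLIQUE, which asks whether a graph has $k$ pairwise adjacent vertices. ETH implies that CLIQUE does not have sublinear exponent [5]. After the refutation of ETH this is an assumption in its own right, and to our knowledge it remains unrefuted.

The following two problems are equivalent to CLIQUE under polynomial-time reductions that preserve $k$.

**INDEPENDENT SET**

*Instance:* A graph and an integer $k$.

*Question:* Are there $k$ pairwise non-adjacent vertices?

**PARTITIONED CLIQUE**

*Instance:* A graph whose vertex set is partitioned into $V_1,\dots,V_k$.

*Question:* Is there a clique with one vertex in each $V_i$?

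We also consider a counting problem.

**#INDUCED SUBGRAPH**

*Instance:* A graph $G$ on $n$ vertices and a graph $H$ on $k$ vertices.

*Task:* Count the vertex sets of $G$ that induce a graph isomorphic to $H$.

### 2.3 VC-Dimension and Cited Results

The *trace* of a set $S$ on a set $A$ is $S\cap A$. A family of sets *shatters* $A$ if every subset of $A$ is the trace of a member. Its *VC-dimension* is the largest size of a shattered set.

We identify a relation $R\subseteq U\times V$ with its 0/1 matrix. The *column* of $y\in V$ is the set $\{x\in U:(x,y)\in R\}$. The VC-dimension of $R$ is that of its family of columns, and the VC-dimension of a graph is that of its adjacency relation. Deleting or repeating rows and columns does not increase the VC-dimension.

**Fact 1** (Sauer [19], Shelah [20]). *A family of VC-dimension at most $d$, where $d\ge1$, has at most $(m+1)^d$ traces on a set of size $m$. If $m\ge d$, it has at most $(em/d)^d$ traces.*

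**Fact 2** (Haussler [11]). *Let $d\ge1$ and $0<\delta\le1$. Suppose a family of subsets of a nonempty finite set $U$ has VC-dimension at most $d$, and any two members differ in at least $\delta|U|$ elements. Then it has at most $e(d+1)(2e/\delta)^d\le(32/\delta)^d$ members.*

**Fact 3** (Bousquet et al. [3]). *A hereditary graph class of unbounded VC-dimension contains all bipartite graphs, all split graphs, or all complements of bipartite graphs.*

In [3] the VC-dimension is defined with closed neighborhoods. By Fact 1 this does not affect whether it is bounded.

**Fact 4** (Gaspers [10, Theorem 27]). *Let $g_1,\dots,g_M$ be functions with values in a commutative ring. Suppose each $g_i$ depends on some variables from a common set of finite-domain variables, and is given by a table with at most $N\ge2$ entries. Then the sum of $g_1\cdots g_M$ over all assignments can be computed deterministically with*

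$$N^{O(M/\sqrt{\log(M+2)})}$$

*ring operations and other steps, apart from reading the input.*

The bound is stated in [10] as $2^{O(L/\sqrt{\log(2+L/B)})}$, where the logarithms of the table sizes are at most $B$ and sum to $L$. Our form follows with $B=\log N$ and $L\le MB$, because $u/\sqrt{\log(2+u)}$ is increasing.

We also use König's theorem on bipartite matchings and the sunflower lemma [7]. The latter says that among more than $r!\,(p-1)^r$ distinct sets of size $r$ there are $p$ sets whose pairwise intersections all equal one set, the *core*.

## 3 CLIQUE-Hardness

**Theorem 1.** *CLIQUE has sublinear exponent if k-FLIP MAX SAT has sublinear exponent on*

*(a) the 2-CNF formulas whose literal graphs lie in a hereditary class of unbounded VC-dimension, or*

*(b) the CNF formulas whose incidence graphs lie in a monotone class that contains $t$-bicliques for all $t$.*

*Proof.* We give a bipartite variant of the reduction in [22, Theorem 1]. Let $(G,k)$ with $G=(V,E)$ and $k\ge1$ be an instance of INDEPENDENT SET. The *left* variables are the vertices $v\in V$ and $b_1,\dots,b_{k-1}$. The *right* variables are copies $v'$ of the vertices and one further variable $z$. The formula $F$ has three groups of clauses.

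1. For each $v\in V$, the clauses $\{v\}$, $\{\neg v,v'\}$ and $\{\neg v,z\}$.
2. For each $uv\in E$, the clauses $\{\neg u,\neg v'\}$ and $\{\neg v,\neg u'\}$.
3. For each $1\le i<k$, the clauses $\{\neg z,b_i\}$ and $\{\neg b_i\}$.

Let $\tau$ set all variables to 0. It falsifies exactly $|V|$ clauses.

*Claim:* $G$ has an independent set of size $k$ if and only if $\tau$ can be improved by at most $2k+1$ flips.

Given an independent set $I$ of size $k$, flip $z$ and all $v,v'$ with $v\in I$. The result falsifies $|V|-k$ clauses of the first group, none of the second, and $k-1$ of the third. It is therefore better than $\tau$.

Conversely, let $\tau'$ be better than $\tau$. Let $P$ be the set of vertices whose three clauses in the first group are all satisfied by $\tau'$. Then $P\ne\emptyset$, so $\tau'(z)=1$, and $\tau'(v)=\tau'(v')=1$ for all $v\in P$. If $P$ spans $m$ edges, then $\tau'$ falsifies at least $|V|-|P|+2m+k-1$ clauses. Hence $|P|-2m\ge k$. Deleting one end of each of the $m$ edges leaves an independent set of size at least $k$. This proves the claim.

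Every binary clause of $F$ has one left and one right variable. No two binary clauses have the same pair of variables, and each variable occurs in at most one unit clause. So the incidence graph of $F$ is a subgraph of a sufficiently large $t$-biclique. This proves (b).

For (a), note that the literal graph of $F$ is bipartite, with the left and the right literals as its sides. We can turn either side into a clique by adding all two-element clauses on its literals. Clauses $\{x,\neg x\}$ are always satisfied, and exactly three of the four clauses on two distinct variables are satisfied. The addition therefore changes $\mathrm{sat}$ by a constant. So we can make the literal graph bipartite, split, or the complement of a bipartite graph, as we wish, and Fact 3 applies. ∎

**Theorem 2.** *CLIQUE has sublinear exponent if #INDUCED SUBGRAPH has sublinear exponent for graphs $G$ from a hereditary class of unbounded VC-dimension.*

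*Proof.* Take an instance of PARTITIONED CLIQUE with parts $V_1,\dots,V_k$, and let $V_1',\dots,V_k'$ be copies of the parts. We build a graph $G$ with the sides $\bigcup V_i$ and $\bigcup V_i'$. Join $u\in V_i$ to $v'\in V_j'$ if $u=v$, or if $i\ne j$ and $uv$ is an edge of the instance. By Fact 3 we can make each side a clique or an independent set in such a way that $G$ lies in the class. Let $H$ have two sides of the same kinds, with $k$ vertices each, and all $k^2$ edges between the sides.

Consider a set with one vertex in each of the $2k$ parts. Comparing numbers of edges shows that it induces a copy of $H$ exactly if all $k^2$ edges between its sides are present. This happens exactly if the set consists of a solution of the instance and its copy. By inclusion–exclusion, the number of such sets is an alternating sum of the numbers of induced copies of $H$ in the $4^k$ graphs obtained from $G$ by deleting parts. All these graphs lie in the class. ∎

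## 4 Algorithms with Sublinear Exponent

A *system* consists of finite domains $V_1,\dots,V_k$, integer weight functions $w_i$ on $V_i$, and a relation $R_{ij}\subseteq V_i\times V_j$ for each pair $i<j$. A *solution* is a tuple $x\in V_1\times\dots\times V_k$ with $(x_i,x_j)\in R_{ij}$ for all $i<j$. The *weight* of a tuple is $w(x)=\sum_i w_i(x_i)$.

**Theorem 3.** *Let $k,n\ge2$ and $d\ge1$. Consider a system with at most $k$ domains of size at most $n$, weights of absolute value at most $n$, and relations of VC-dimension at most $d$. The number of solutions of each weight can be computed deterministically in time*

$$f(k)\,n^{O(k\sqrt d/(\log k)^{1/4})}.$$

We will write each relation as a sum of layers. Low layers have few distinct columns, and high layers have few nonzero entries per column. A product of mostly low layers can be evaluated by Fact 4. In a product with many high layers, fixing one variable shrinks the other domains by much more than it costs.

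**Lemma 1.** *Let $d,\lambda\ge1$ be integers, and let $R\subseteq U\times V$ have VC-dimension at most $d$, where $1\le|U|\le2^\lambda$. In time polynomial in $|U|$, $|V|$ and $\lambda$ we can find matrices $D^0,\dots,D^\lambda$ with $R=\sum_\ell D^\ell$ such that, for each $\ell$,*

*(a) $D^\ell$ is the difference of two relations of VC-dimension at most $d$;*

*(b) $D^\ell$ has at most $2^{2d(\ell+7)}$ distinct columns;*

*(c) each column of $D^\ell$ has at most $2^{-\ell}|U|$ nonzero entries.*

*Proof.* For $0\le\ell\le\lambda$, greedily choose a maximal set $P_\ell$ of columns of $R$ that pairwise differ in at least $2^{-\ell-2}|U|$ positions. By Fact 2, $|P_\ell|\le2^{d(\ell+7)}$. By maximality, each column of $R$ differs from some member of $P_\ell$ in fewer than $2^{-\ell-2}|U|$ positions. Replace each column by such a member, and call the resulting relation $R^\ell$. Then $R^\lambda=R$, since $2^{-\lambda-2}|U|<1$.

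Let $R^{-1}$ be the empty relation and put $D^\ell=R^\ell-R^{\ell-1}$. These matrices sum to $R$. For $\ell\ge0$ every column of $R^\ell$ is a column of $R$, which gives (a). A column of $D^\ell$ is determined by one column of $R^\ell$ and one of $R^{\ell-1}$, which gives (b). Property (c) is trivial for $\ell=0$. For $\ell\ge1$ it follows from $2^{-\ell-2}+2^{-\ell-1}<2^{-\ell}$. ∎

*Proof of Theorem 3.* If $d>\sqrt{\log k}$, brute force meets the bound. Otherwise put

$$W=\left\lceil(\log k)^{1/4}/\sqrt d\,\right\rceil .$$

We add one-element domains of weight zero, with complete relations, until there are exactly $k$ domains. We replace the bound $n$ by $2^\lambda$, where $\lambda=\max(k,\lceil\log n\rceil)$. This affects only $f$ and the hidden constant. After adding $n$ to every weight, all weights lie in $[0,2n]$. We have to compute the polynomial

$$Z=\sum_{x\in V_1\times\dots\times V_k} z^{w(x)}\prod_{i<j}R_{ij}(x_i,x_j).$$

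Its degree is at most $2kn$, and its coefficients lie in $[0,n^k]$. We may therefore work in $\mathbb Z[z]$ modulo $n^k+1$ and $z^{2kn+1}$, where a ring operation takes polynomial time.

The algorithm is recursive, and $k,n,\lambda,d,W$ stay fixed throughout. The *volume* of a system is $\prod_i|V_i|$. If the volume is 0, we return 0. Otherwise we apply Lemma 1 to each $R_{ij}$, with its current domains, and multiply out. This gives $Z=\sum_{\boldsymbol\ell}Z_{\boldsymbol\ell}$, where $\boldsymbol\ell=(\ell_{ij})_{i<j}$ ranges over the vectors with entries in $\{0,\dots,\lambda\}$ and

$$Z_{\boldsymbol\ell}=\sum_{x} z^{w(x)}\prod_{i<j}D_{ij}^{\ell_{ij}}(x_i,x_j).$$

We compute each $Z_{\boldsymbol\ell}$ separately. Fix $\boldsymbol\ell$ and write $D_{ij}$ for $D_{ij}^{\ell_{ij}}$.

*Case 1: $\sum_{i<j}\ell_{ij}\le W\lambda$ for every fixed $j$.*

Let $A_{ij}$ be the set of distinct columns of $D_{ij}$, viewed as functions on $V_i$. We call $\log|A_{ij}|$ the *width* of the pair $ij$. Each width is at most $\lambda$, because $|A_{ij}|\le|V_j|$. By Lemma 1(b) and $k\le\lambda$, the widths sum to at most

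$$2d\left(Wk\lambda+7\tbinom k2\right)\le 9dWk\lambda .$$

For each pair we introduce a new variable $a_{ij}$ with domain $A_{ij}$, and use the identity

$$D_{ij}(x_i,x_j)=\sum_{a_{ij}\in A_{ij}}a_{ij}(x_i)\cdot\big[\,a_{ij}=D_{ij}(\cdot,x_j)\,\big].$$

Square brackets denote the 0/1 value of a statement. We assign the first factor on the right to the index $i$ and the second to the index $j$. Each of the two factors is given the width of the pair.

For each index $i$, split its factors greedily into groups of total width at most $2\lambda$, so that all groups but the last have total width at least $\lambda$. Put $z^{w_i(x_i)}$ into one of these groups. The product of a group is a function of $x_i$ and of the new variables in the group. Its table has at most $n\cdot2^{2\lambda}=n^3$ entries.

Each width is counted at two indices, so there are at most $k+18dWk\le19dWk$ groups in all. The polynomial $Z_{\boldsymbol\ell}$ is the sum, over all values of the old and new variables, of the product of all groups. By Fact 4 it can be computed in time

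$$f(k)\,n^{O(dWk/\sqrt{\log k})}.$$

*Case 2: there is a $j$ with $\sum_{i<j}\ell_{ij}>W\lambda$.*

We split the sum $Z_{\boldsymbol\ell}$ according to the value $y$ of $x_j$. For a given $y$ put

$$V_i'=\{v\in V_i: D_{ij}(v,y)\ne0\}\ \ (i<j),\qquad V_j'=\{y\},\qquad V_i'=V_i\ \ (i>j).$$

Every tuple with $x_j=y$ outside $V_1'\times\dots\times V_k'$ contributes zero, so we restrict the sum to this product. By Lemma 1(c),

$$\prod_i|V_i'|\ \le\ 2^{-W\lambda}\prod_i|V_i|\ =\ n^{-W}\prod_i|V_i| .$$

*After* making this restriction, we use Lemma 1(a) to write each of the $\binom k2$ layers as a difference of two relations, and we multiply out again. The restricted sum becomes a signed sum of the polynomials $Z$ of $2^{\binom k2}$ systems with domains $V_1',\dots,V_k'$. Their relations again have VC-dimension at most $d$. We compute these polynomials recursively.

*Running time.* The initial volume is at most $n^k$, and each recursive step divides it by at least $n^W$. A call with nonzero volume therefore has depth at most $k/W$. Each call considers at most $(\lambda+1)^{k^2}$ vectors $\boldsymbol\ell$ and makes at most $n(2\lambda+2)^{k^2}$ recursive calls. Since $(2\lambda+2)^{O(k^3)}\le f(k)\,2^\lambda=f(k)\,n$, the total time is

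$$f(k)\,n^{O(k/W+dWk/\sqrt{\log k})}.$$

By the choice of $W$, both terms in the exponent are $O(k\sqrt d/(\log k)^{1/4})$. ∎

**Remark 1** Already for $d=1$, Theorem 3 implies that ETH fails, so a tool such as Fact 4 is needed. To see this, divide the $m$ clauses of a 3-CNF formula evenly into $k$ groups. Let $V_i$ consist of the satisfying assignments of the $i$-th group, and let $R_{ij}$ express agreement on shared variables. Any two columns are equal or disjoint, so the VC-dimension is at most 1. As $|V_i|\le8^{\lceil m/k\rceil}$, a large constant $k$ gives time $O(2^{\varepsilon m})$ for any prescribed $\varepsilon>0$.

**Theorem 4.** *Let $k\ge2$, and let $F$ be a 2-CNF formula whose literal graph has VC-dimension at most $d$, where $d\ge1$. For any $\tau$, the maximum of $\mathrm{sat}(\tau_X)$ over $|X|\le k$ can be computed in time $f(k)\,n^{O(k\sqrt d/(\log k)^{1/4})}$.*

*Proof.* Clauses $\{x,\neg x\}$ contribute a constant and are ignored. A literal on $x$ is false under $\tau_X$ with indicator $[x\in X]$ if it is true under $\tau$, and with indicator $1-[x\in X]$ otherwise. Multiplying these indicators within each clause and summing over the clauses gives

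$$\mathrm{sat}(\tau_X)=\mathrm{sat}(\tau)+\sum_{x\in X}c(x)+\sum_{\{x,y\}\subseteq X}c(x,y).$$

Here $|c(x)|\le n$ and $c(x,y)\in\{-2,\dots,2\}$.

Let $x^+$ and $x^-$ be the literals on $x$ that are true and false under $\tau$, respectively. The value $c(x,y)$ is determined by which of $x^+,x^-$ are adjacent to which of $y^+,y^-$ in the literal graph. Hence, for each $\gamma$, the relation

$$R_\gamma=\{(x,y):x\ne y,\ c(x,y)=\gamma\}$$

is a Boolean combination of equality and four submatrices of the adjacency matrix. By Fact 1, its columns have at most $(em/d)^{5d}$ traces on any $m\ge d$ variables. The inequality $2^m\le(em/d)^{5d}$ forces $m=O(d)$, so $R_\gamma$ has VC-dimension $O(d)$.

For each $r\le k$ and each choice of values $\gamma_{ij}\in\{-2,\dots,2\}$, $1\le i<j\le r$, we form a system. Its $r$ domains all equal the set of variables, its weights are $c(x)$, and its relations are $R_{\gamma_{ij}}$. A solution lists a set $X$ of $r$ variables and has weight $\mathrm{sat}(\tau_X)-\mathrm{sat}(\tau)-\sum\gamma_{ij}$. Every set of at most $k$ variables arises from one of these systems. It remains to apply Theorem 3 to each of them. ∎

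**Remark 2** Theorem 4 covers $k$-flip local search for MAX CUT on every graph class of bounded VC-dimension. Encode an edge $uv$ by the clauses $\{u,v\}$ and $\{\neg u,\neg v\}$. The literal graph then consists of two copies of the input graph. Examples are graphs without a $K_{t,t}$ subgraph, and intersection graphs of segments, boxes or balls in a fixed dimension.

The theorem cannot be strengthened to fixed-parameter tractability unless FPT = W[1]. Indeed, INDEPENDENT SET is W[1]-hard on unit disk graphs [14], and the reduction of Theorem 1 maps these graphs to formulas whose literal graphs have bounded VC-dimension.

We now turn to clauses of arbitrary size.

**Theorem 5.** *Fix $t\ge1$. Let $k\ge2$, and let $F$ be a CNF formula without a $t$-biclique. For any $\tau$, the maximum of $\mathrm{sat}(\tau_X)$ over $|X|\le k$ can be computed in time $f(k)\,n^{O(k/(\log k)^{1/20})}$. In particular, k-FLIP SAT and k-FLIP MAX SAT have sublinear exponent on these formulas.*

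Until the end of the proof, $F$ has no $t$-biclique, and $f$ and all hidden constants may depend on $t$. We delete the clauses that contain complementary literals, and put $s=t^2+t$.

For a variable $v$ and a set $A$ of other variables, let $\Gamma(v,A)$ be the subgraph of the incidence graph induced by $A$ and the clauses in which $v$ occurs. Let $\rho(v,A)$ be the size of a maximum matching of $\Gamma(v,A)$, and define

$$L(A)=\{v\notin A:\rho(v,A)\ge s\}.$$

This set can be computed in polynomial time.

**Lemma 2.** $|L(A)|=O(|A|^s)$.

*Proof.* Each member of $L(A)$ lies in $L(A')$ for some $A'\subseteq A$ of size $s$. So it suffices to bound $|L(A)|$ by a constant when $A=\{a_1,\dots,a_s\}$.

For each $v\in L(A)$, choose distinct clauses $C_1(v),\dots,C_s(v)$ such that $v$ and $a_i$ occur in $C_i(v)$. The sets $\{v,C_1(v),\dots,C_s(v)\}$ are distinct and have size $s+1$. Put $p=t2^s$, and suppose that $|L(A)|>(s+1)!\,(p-1)^{s+1}$. Then $p$ of these sets form a sunflower, whose core $K$ consists of clauses only.

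If $|K|\ge t^2$, then $p\ge2t$ variables all occur in the same $t^2$ clauses, which gives a $t$-biclique. Otherwise each of the $p$ variables $v$ has at least $t$ indices $i$ with $C_i(v)\notin K$. By the pigeonhole principle, $t$ of the variables have $t$ such indices in common. The corresponding $t^2$ clauses are distinct, because the sets of the sunflower are disjoint outside $K$. Together with these $t$ variables and the corresponding $a_i$, they again form a $t$-biclique, a contradiction. ∎

For a variable $v$ and a set $Q$ of clauses in which $v$ occurs, let $N(v,Q)$ be the set of variables other than $v$ that share with $v$ a clause outside $Q$.

**Lemma 3.** *Let $A$ be a set of $m\ge1$ variables, and let $\Delta\ge1$.*

*(a) If one subset of the variables of each clause is chosen, the chosen sets have at most $(m+1)^{2t}$ traces on $A$.*

*(b) The sets $N(v,Q)$ with $|Q|\le\Delta$ have at most $(m+1)^{O(\Delta)}$ traces on $A$.*

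*Proof.* (a) If $2t$ variables were shattered, each pair of them would be the trace of a different chosen set. The corresponding clauses would contain a $t$-biclique. So the VC-dimension is less than $2t$, and Fact 1 applies.

(b) First let $v\in A\cup L(A)$. By Lemma 2 there are $O(m^s)$ such variables. A variable $x\ne v$ lies in $N(v,Q)$ exactly if the number of clauses containing both $x$ and $v$ exceeds the number of clauses in $Q$ containing $x$. So $N(v,Q)\cap A$ is determined by $v$ and the list of traces on $A$ of the clauses in $Q$. By (a) there are $(m+1)^{O(\Delta)}$ possibilities.

Now let $v\notin A\cup L(A)$. By König's theorem, a minimum vertex cover of $\Gamma(v,A)-Q$ has fewer than $s$ vertices, and none of them is isolated. The set $N(v,Q)\cap A$ consists of the variables in this cover and the variables of $A$ that occur in its clauses. It is therefore a union of fewer than $s$ singletons and traces of clauses. By (a) there are $(m+1)^{O(1)}$ such unions. ∎

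*Proof of Theorem 5.* Put $\Delta=\max\big(4s^2,\lceil(\log k)^{1/10}\rceil\big)$. Let $X$ be an optimal set of at most $k$ flips. Call $v\in X$ *heavy* if $\rho(v,X\setminus\{v\})>\Delta$. We first guess the heavy variables, and then find the others with Theorem 3.

*Claim 1:* There is a set $A\subseteq X$ with $|A|\le5k/\sqrt\Delta$ such that all heavy variables lie in $A\cup L(A)$.

For each heavy $v$, fix a matching of size $\Delta$ in $\Gamma(v,X\setminus\{v\})$. Select each variable of $X$ independently with probability $1/\sqrt\Delta$. The number of selected variables in the matching of $v$ has mean $\sqrt\Delta\ge2s$ and variance at most $\sqrt\Delta$. By Chebyshev's inequality it is less than $s$ with probability at most $4/\sqrt\Delta$. Let $A$ consist of the selected variables and of the heavy variables for which this event occurs. Every heavy variable outside $A$ lies in $L(A)$, and the expected size of $A$ is at most $5k/\sqrt\Delta$. This proves Claim 1.

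The algorithm tries all sets $A$ of at most $5k/\sqrt\Delta$ variables, and all sets $B\subseteq A\cup L(A)$ with $|B|\le k$. By Lemma 2 there are $f(k)\,n^{O(k/\sqrt\Delta)}$ choices. For one of them, $B\subseteq X$ and $X\setminus B$ contains no heavy variable.

Fix $B$. Let $\nu(C)$ be the number of literals of a clause $C$ that are true under $\tau_B$. Let $\eta(x,C)\in\{-1,0,1\}$ be the change in this number when $x$ is flipped. A *pattern* consists of a number $r\le k-|B|$ and, for each $j\le r$, of

- a set $I_j\subseteq\{1,\dots,j-1\}$ and a number $q_j\ge0$ with $|I_j|+q_j\le\Delta$;
- values $\sigma(i,j,p)\in\{-1,0,1\}$ for all $i<j$ and $1\le p\le q_j$.

There are $f(k)$ patterns. For each of them we define a system with $r$ domains.

*Domains.* The set $V_j$ consists of all tuples

$$y=\big(v,\ (u_i)_{i\in I_j},\ C_1,\dots,C_{q_j}\big)$$

in which $v$ and the $u_i$ are distinct variables outside $B$, and the $C_p$ are distinct clauses in which $v$ occurs. We call $v$ the *head* of $y$ and write $Q=\{C_1,\dots,C_{q_j}\}$. Note that $|V_j|\le n^{\Delta+1}$.

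*Relations.* For $i<j$, a tuple in $V_i$ with head $x$ is related to $y\in V_j$ if the following conditions hold.

1. $x\ne v$.
2. If $i\in I_j$, then $x=u_i$. Otherwise $x\notin N(v,Q)$.
3. $\eta(x,C_p)=\sigma(i,j,p)$ for all $p\le q_j$.

*Weights.* The weight of $y\in V_j$ has one term for each clause in which $v$ occurs. Put $U=B\cup\{u_i:i\in I_j\}$. A clause $C\notin Q$ contributes

$$[\,\tau_{U\cup\{v\}}\text{ satisfies }C\,]-[\,\tau_U\text{ satisfies }C\,].$$

With $\mu_p=\nu(C_p)+\sum_{i<j}\sigma(i,j,p)$, the clause $C_p$ contributes

$$[\,\mu_p+\eta(v,C_p)>0\,]-[\,\mu_p>0\,].$$

All weights have absolute value at most $n$.

*Claim 2:* The heads $x_1,\dots,x_r$ of a solution are distinct, and the solution has weight $\mathrm{sat}(\tau_{B\cup\{x_1,\dots,x_r\}})-\mathrm{sat}(\tau_B)$.

The heads are distinct by condition 1. Starting from $\tau_B$, flip them in order, and consider the $j$-th flip. It affects only clauses in which $x_j$ occurs. If such a clause lies outside $Q$, then by condition 2 every earlier head occurring in it has its index in $I_j$, and the $u_i$ are exactly the heads with these indices. By condition 3, the clause $C_p$ has exactly $\mu_p$ true literals before the flip. So the weight of the $j$-th tuple equals the change in $\mathrm{sat}$ caused by the $j$-th flip. Summing over $j$ proves Claim 2.

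*Claim 3:* Suppose that $B\subseteq X$ and that $X\setminus B=\{x_1,\dots,x_r\}$ contains no heavy variable. Then the system of some pattern has a solution with heads $x_1,\dots,x_r$.

By König's theorem, $\Gamma(x_j,\{x_1,\dots,x_{j-1}\})$ has a vertex cover of size at most $\Delta$. Let $I_j$ index the variables in this cover, and let $C_1,\dots,C_{q_j}$ be its clauses. Put $u_i=x_i$ and $\sigma(i,j,p)=\eta(x_i,C_p)$. If $i<j$ and $i\notin I_j$, then every clause containing both $x_i$ and $x_j$ belongs to the cover. Hence conditions 1–3 hold, which proves Claim 3.

By the three claims, the required maximum is the largest value of $\mathrm{sat}(\tau_B)$ plus the weight of a solution, taken over all sets $B$ and all patterns.

It remains to bound the VC-dimension of the relations. Rows with the same head are identical, so we may regard the columns as sets of variables. Each column is the intersection of the sets defined by conditions 1–3. On a set of $m$ variables, conditions 1 and 2 give $(m+1)^{O(\Delta)}$ traces, by Lemma 3(b). Condition 3 also gives $(m+1)^{O(\Delta)}$ traces, by Lemma 3(a) applied to the sets $\{x:\eta(x,C)=1\}$ and to the sets $\{x:\eta(x,C)=-1\}$. A shattered set thus satisfies $2^m\le(m+1)^{O(\Delta)}$, and the VC-dimension is $O(\Delta^2)$.

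We apply Theorem 3 with $d=O(\Delta^2)$ and domain size $n^{\Delta+1}$. Including the enumeration of $B$, the total time is

$$f(k)\,n^{O\left(k/\sqrt\Delta\ +\ \Delta^2k/(\log k)^{1/4}\right)}=f(k)\,n^{O(k/(\log k)^{1/20})}.\qquad\blacksquare$$

**Remark 3** A formula in which each variable occurs in at most $p$ clauses has no $(p+1)$-biclique. Theorem 5 therefore covers the W[1]-hard case of [22, Theorem 3]. In that case the flipped variables touch only $O(k)$ clauses, which is close to the setting of Fact 4.

The theorem also covers much denser formulas, for example all 2-CNF formulas whose variable interaction graph has no 4-cycle. For another example, fix $q$ and $\delta>0$, and draw at most $N^{2-\delta}$ clauses of size $q$ independently and uniformly on $N$ variables. The expected number of $t$-bicliques is $O(N^{2t-\delta t^2})$, which tends to 0 for $t>2/\delta$. With high probability the theorem then applies to every assignment $\tau$.

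**Theorem 6.** *Let $d\ge1$ and $k\ge2$. On graphs $G$ of VC-dimension at most $d$, #INDUCED SUBGRAPH can be solved in time $f(k)\,n^{O(k\sqrt d/(\log k)^{1/4})}$.*

*Proof.* Let $H$ have the vertices $1,\dots,k$. Take $k$ copies of the vertex set of $G$ as domains, with zero weights. Let $R_{ij}$ consist of the adjacent pairs if $ij$ is an edge of $H$, and of the distinct non-adjacent pairs otherwise. These relations are Boolean combinations of adjacency and equality, so they have VC-dimension $O(d)$, as in the proof of Theorem 4. We count the solutions by Theorem 3 and divide by the number of automorphisms of $H$. ∎

## 5 Conclusion

We have shown that binary constraint systems of bounded VC-dimension can be solved with sublinear exponent, however many pairs of variables are constrained. Assuming that CLIQUE does not have sublinear exponent, this gives three complete classifications:

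- k-FLIP MAX SAT on hereditary classes of literal graphs (Theorems 1 and 4);
- k-FLIP MAX SAT on monotone classes of incidence graphs (Theorems 1 and 5);
- #INDUCED SUBGRAPH on hereditary graph classes (Theorems 2 and 6).

In each setting, the only obstacle to a sublinear exponent is the ability to represent arbitrary bipartite graphs directly.

Three questions remain open. First, we do not know whether Theorem 3 extends to constraints of arity three or more, which would give an analogue of Theorem 4 for 3-CNF formulas. Second, we have not classified k-FLIP SAT. Theorem 5 applies to it, but the problem is fixed-parameter tractable for bounded clause size (see [21, 22]), so its dividing line must be a different one. Third, we do not know how small the exponent can be. Any improvement of Fact 4 carries over to our algorithms by adjusting $W$ and $\Delta$.
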